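# Optimal Compactly Supported Covariance Models for Matérn Fields: Shifted Hypergeometric Kernels, a Sharp Inequality, and the Exact Cost of Sparsity

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine how well a compactly supported covariance can approximate a Matérn random field of smoothness $\nu$ on a bounded domain $D\subset\mathbb R^d$. Over all stationary covariances supported in a convex set of volume $v$, the smallest Kullback–Leibler divergence is asymptotic to
$$\frac{|D|}{2v\,(d+1)!}\Big(\frac{2\nu}{d}\log\frac1v\Big)^{d+1},\qquad v\to0,$$
in every dimension, and spherical supports attain it. For $d\le3$ the optimum is reached by a spectral shift of the hypergeometric ($\mathcal H$) family, used either as a model or as a taper. The unshifted family has a divergence of order $v^{-1-2\nu/d}$, with a constant governed by its integral range.

The lower bound rests on a sharp logarithmic analogue of Turán's extremal problem, which we prove for every convex body. The formula persists on all sufficiently dense finite designs. In particular, with $n$ evenly spread sites and a spherical support, the loss per observation can tend to zero if and only if the number of nonzero entries per row grows faster than $(\log n)^{d+1}$.

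## 1. Introduction

Compactly supported covariance functions produce sparse matrices and so reduce the cost of fitting Gaussian random fields. They serve as models in their own right (Bevilacqua et al., 2019; Emery and Alegría, 2022) and as tapers of the Matérn covariance (Furrer, Genton and Nychka, 2006; Kaufman, Schervish and Nychka, 2008; Du, Zhang and Mandrekar, 2009; Stein, 2013).

On a bounded domain, a fixed support leaves a fixed fraction of the entries nonzero, so a growing saving requires a shrinking support. Wang and Loh (2011) studied estimation with shrinking tapers. More recently, Xiang et al. (2026) found shrinking generalized Wendland supports that preserve the prediction rate for noisy data, and Kassi, Stankewitz and Szabó (2026) obtained posterior contraction rates for banded approximations. These results concern particular constructions.

This paper asks which covariance is best for a given sparsity. Bevilacqua et al. (2025) addressed the question within the Gauss hypergeometric class by maximizing the integral range. This led them to the $\mathcal H$ family, for which they did not claim statistical optimality. Barber (2020) fitted compactly supported kernels by least squares, remarking that an information divergence would be better motivated but less tractable. We use the Kullback–Leibler divergence, as Stein (2014) did for low-rank approximations, and we optimize without any parametric restriction. To our knowledge, neither the value of this optimum nor its order of magnitude has been published.

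Our main result is that the least divergence achievable with a convex support of volume $v$ is asymptotic to
$$\mathcal E(v):=\frac{|D|}{2v}\,\frac{L^{d+1}}{(d+1)!},\qquad L:=\frac{2\nu}{d}\log\frac1v. \tag{1.1}$$

We first compute the divergence of the $\mathcal H$ model. It is inversely proportional to the product of the variance and the integral range, which gives the criterion of Bevilacqua et al. (2025) a statistical meaning. We then introduce a shift parameter that increases this product exponentially while preserving the support, the smoothness and the microergodic parameter.

Next, we prove a sharp inequality showing that such a gain must be paid for over a band of frequencies. It yields (1.1) as a lower bound for every stationary model and every convex shape of support. Finally, we show that the shifted family attains the bound. This also identifies an asymptotically optimal taper.

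The results are first-order asymptotics in the slowly growing quantity $L$, and we make no numerical claims for moderate samples. Nonstationary approximations and sparse precision matrices are outside their scope.

Section 2 fixes the models and the criterion. Section 3 treats the integral range and defines the shifted family. Section 4 gives the inequality and the lower bound, and Section 5 the matching upper bound. The proofs are in the Supplementary Material that follows the references.

## 2. Background: the Matérn and hypergeometric models and the Kullback–Leibler criterion

Let $D\subset\mathbb R^d$ be a nonempty bounded open set whose boundary has measure zero. We write $|\cdot|$ for both Euclidean norm and volume, $B_a$ for the closed ball of radius $a$ about the origin, and $v_d=|B_1|$. Our Fourier convention is $u(x)=\int e^{i\omega\cdot x}\hat u(\omega)\,d\omega$.

1. **The Matérn family.** The true field $Z$ is Gaussian with mean zero, variance $\sigma^2$, covariance $C_0$ and spectral density
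$$f_0(\omega)=\theta\,(\alpha^{-2}+|\omega|^2)^{-\delta},\qquad \delta=\nu+d/2,\quad \nu,\alpha>0.$$
Up to a known factor, $\theta$ is the microergodic parameter $\sigma^2/\alpha^{2\nu}$.

2. **The hypergeometric family.** For $\kappa>-\frac12$ and $\mu\ge1$, put $\delta_\kappa=\kappa+\frac{d+1}2$, $\beta=\delta_\kappa+\frac\mu2$, $\gamma=\beta+\frac d2+\kappa$ and
$$\Psi(t)=\Psi_{\kappa,\mu}(t)=\frac{\Gamma(\beta-\delta_\kappa)\Gamma(\gamma-\delta_\kappa)}{4^{\delta_\kappa}\Gamma(\beta)\Gamma(\gamma)}\;{}_1F_2\big(\delta_\kappa;\beta,\gamma;-t/4\big).$$
The correlation $\mathcal H_{\kappa,\mu,a,d}$ is nonnegative, vanishes outside $B_a$, and has spectral density proportional to $\Psi(a^2|\omega|^2)$.

We use three known facts about $\Psi$. First, $\Psi\ge0$ on $[0,\infty)$, strictly so if $\mu>1$ (Bevilacqua et al., 2025, Theorems 2 and 6). On $(-\infty,0]$ its power series shows that it is positive and decreasing. The other two facts are the standard large-argument expansions (Luke, 1969; for the first, see also Bevilacqua et al., 2025, Lemma 1):
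$$\Psi(t)=t^{-\delta_\kappa}\{1+O(t^{-1})+O(t^{(1-\mu)/2})\},\qquad t\to\infty, \tag{2.1}$$
$$\Psi(-y^2)\sim c\,y^{1-\mu-2\delta_\kappa}e^{y},\qquad y\to\infty,\quad c>0. \tag{2.2}$$

For an origin-symmetric convex body $\Omega$, let $\mathcal C(\Omega)$ be the class of all continuous stationary covariances on $\mathbb R^d$ that vanish outside $\Omega$. Symmetry of $\Omega$ is no restriction, because covariances are even. Isotropy is not assumed.

Let $S\subset D$ be finite, and let $\Sigma$ and $K$ be the matrices of $C_0$ and of a working covariance $C$ on $S$. The expected log-likelihood lost by using $C$ is
$$\mathrm{KL}_S(C)=\mathrm{KL}\{\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,K)\}=\tfrac12\operatorname{tr}\varphi(R),$$
where
$$R=\Sigma^{-1/2}K\Sigma^{-1/2},\qquad \varphi(\lambda)=\lambda^{-1}-1+\log\lambda.$$
The loss is infinite if $K$ is singular, and it increases with $S$. For infinite $S$ we take the supremum over finite subsets. Thus $\mathrm{KL}_D(C)$ is the divergence between the two Gaussian measures on $D$, and it bounds the loss on every design.

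## 3. The integral range and the shifted hypergeometric model

Let $d\le3$, $\kappa=\nu-\frac12$ and $\mu>1+d/2$. Exactly one variance $\sigma_a^2$ makes $\sigma_a^2\mathcal H_{\kappa,\mu,a,d}$ equivalent to the Matérn measure (Bevilacqua et al., 2025, Theorem 9), so every other variance gives infinite divergence on $D$. The corresponding spectral density is $\theta a^{2\delta}\Psi(a^2|\omega|^2)$. Let $A_a=\int\mathcal H_{\kappa,\mu,a,d}(|x|)\,dx$ be the integral range.

**Theorem 1.** *Under these conditions, as $a\to0$,*
$$\mathrm{KL}_D(\sigma_a^2\mathcal H_{\kappa,\mu,a,d})\sim\frac{\sigma^2|D|}{2\sigma_a^2A_a}=\frac{\sigma^2|D|}{2(2\pi)^d\theta\,\Psi(0)}\;a^{-d-2\nu}.$$

The quantity to enlarge is therefore $\sigma_a^2A_a$, with the microergodic parameter held fixed. Little can be gained from the second factor. By the solution of Turán's problem for the ball, no correlation supported in $B_a$ has integral range above $2^{-d}|B_a|$ (Gorbachev, 2001; Kolountzakis and Révész, 2003). The following construction enlarges the variance instead.

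**Proposition 1.** *Let $d\ge1$, $\kappa>-\frac12$, $\mu\ge1$, $a>0$ and $b\ge0$. Then*
$$\omega\mapsto\Psi_{\kappa,\mu}(a^2|\omega|^2-b^2) \tag{3.1}$$
*is the spectral density of an isotropic member of $\mathcal C(B_a)$.*

We call the associated correlation the *shifted hypergeometric model* and denote it by $\mathcal H^b_{\kappa,\mu,a,d}$. The case $b=0$ is $\mathcal H$. For $\mu>1$, the shift leaves the leading spectral tail unchanged, by (2.1). By (2.2), it multiplies the integral of the covariance by $e^{b+O(\log b)}$.

The substitution in (3.1) comes from window design in signal processing. For $\mu=1$, $\Psi$ is a squared Bessel function divided by a power, and $\mathcal H^b$ is proportional to the self-convolution of the Kaiser–Bessel window of Lewitt (1990),
$$(1-4|x|^2/a^2)^{\kappa/2}\,I_\kappa\Big(\tfrac b2\sqrt{1-4|x|^2/a^2}\Big),\qquad |x|<a/2.$$
For large $b$, the logarithm of (3.1) is close to the hemisphere $(b^2-a^2|\omega|^2)^{1/2}$ on $B_{b/a}$. The same profile appears in Barnett, Magland and af Klinteberg (2019).

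## 4. A logarithmic Turán inequality and the lower bound

A large spectral density at the origin has a price. The density is an entire function, so it stays large on a surrounding band, and the divergence charges for the logarithm of the excess. The next theorem gives the least possible charge. Write $\log^+=\max(\log,0)$.

**Theorem 2.** *Let $\Omega\subset\mathbb R^d$ be any convex body, let $g\in L^2(\mathbb R^d;\mathbb C)$ vanish outside $\Omega$, and put $G(\omega)=\int g(x)e^{-i\omega\cdot x}dx$. Then*
$$\frac{|\Omega|}{(2\pi)^d}\int_{\mathbb R^d}\log^+|G(\omega)|\,d\omega\ \ge\ \frac{(\log^+\sup|G|)^{d+1}}{(d+1)!}. \tag{4.1}$$
*If $\Omega$ is an ellipsoid, the constant $1/(d+1)!$ cannot be increased.*

The proof uses the fact that convolution with $g$ acts triangularly on polynomials, with every diagonal entry equal to $\int g$. For a correlation function, this entry is the integral range. A large integral thus forces many large singular values, which Szegő's limit theorem converts into the left side of (4.1). Comparing determinants along a filtration by degree is a familiar device in transcendence theory (Laurent, 1994) and complex geometry (Witt Nyström, 2014), but we have not seen (4.1) before.

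Since (4.1) involves $\Omega$ only through its volume, it leads to a bound that holds for all convex shapes at once. Let $r$ be the inradius of $\Omega$, and let $h=\sup_{x\in D}\operatorname{dist}(x,S)$ be the fill distance of $S$.

**Theorem 3.** *Let $d\ge1$. Suppose that $\Omega$ and $S\subseteq D$ vary in such a way that $v=|\Omega|\to0$ and $hL/r\to0$. Then*
$$\inf_{C\in\mathcal C(\Omega)}\mathrm{KL}_S(C)\ge\{1-o(1)\}\,\mathcal E(v).$$

For $S=D$ we have $h=0$, so $\Omega$ may be arbitrarily elongated. No separation of the sites is required. The bound covers all tapers, scale mixtures and separable models supported in $\Omega$. It also covers working models with a nugget, because on a finite design a nugget has the same matrix as a continuous covariance with very small support.

## 5. Optimality of the shifted model and the exact cost of sparsity

For given $(\kappa,\mu)$ and small $a$, let $b>0$ be the solution of
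$$\Psi_{\kappa,\mu}(-b^2)=a^{-2\nu}. \tag{5.1}$$
By (2.2), $b\sim2\nu\log(1/a)$.

**Theorem 4.** *In each of the following cases, $C_a\in\mathcal C(B_a)$ and $\mathrm{KL}_D(C_a)\sim\mathcal E(|B_a|)$ as $a\to0$.*

1. *(Direct model.) $d\le3$, $\kappa=\nu-\frac12$, $\mu>1+d/2$, and $C_a$ is the multiple of $\mathcal H^b_{\kappa,\mu,a,d}$ with spectral density $\theta a^{2\delta}\Psi(a^2|\omega|^2-b^2)$.*
2. *(Taper.) $d\le3$, $\kappa=\nu+\frac12$, $\mu\ge1$, and $C_a=C_0\,\mathcal H^b_{\kappa,\mu,a,d}$.*
3. *(Any dimension.) $d\ge1$, and $C_a$ is the isotropic covariance defined by (S1.10) below.*

The direct model depends on the truth only through $\nu$ and the microergodic parameter. Compared with Theorem 1, it reduces the divergence from order $a^{-d-2\nu}$ to order $a^{-d}\log^{d+1}(1/a)$ with the same sparsity pattern.

The two bounds combine into the main result. For a design of $n$ sites, put $m=n|B_a|/|D|$, the nominal number of nonzero entries per row.

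**Theorem 5.** *Let $d\ge1$ and $\nu>0$.*

1. *As $v\to0$,*
$$\inf_{|\Omega|=v}\ \inf_{C\in\mathcal C(\Omega)}\mathrm{KL}_D(C)\sim\mathcal E(v).$$
2. *Let $S_n\subset D$ have $n$ points and fill distance $O(n^{-1/d})$. If $m/(\log n)^d\to\infty$ and $m/n\to0$, then*
$$\frac1n\inf_{C\in\mathcal C(B_a)}\mathrm{KL}_{S_n}(C)\sim\frac{1}{2m\,(d+1)!}\Big(\frac{2\nu}d\log\frac nm\Big)^{d+1}. \tag{5.2}$$
3. *For such designs and any sequence of radii, the left side of (5.2) tends to zero if and only if $m/(\log n)^{d+1}\to\infty$.*

For example, in the plane the least loss per observation is asymptotic to $\nu^3\log^3(n/m)/(12m)$. The Matérn variance and scale, the shape of the domain and the local arrangement of the sites do not enter.

## 6. Concluding Remarks

We have found the least Kullback–Leibler loss compatible with a convex support of given volume. Within the $\mathcal H$ family the loss is governed by the integral range. Over all stationary models it is governed by inequality (4.1), and for $d\le3$ one extra parameter suffices to make the family optimal. No anisotropic convex support improves on the ball to first order.

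Several questions remain. We do not know whether (4.1) is sharp for any body other than an ellipsoid, or whether nonconvex supports can lower the constant in (1.1). The exact loss when $m\asymp(\log n)^d$, and the corresponding theory for noisy observations, are not treated here.

---

# Supplementary Material

## S1. Proof of Theorems

Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $D$, the fixed model parameters, and a fixed $\varepsilon$ or cutoff function. They never depend on $a$, $\Omega$, $C$ or $S$.

For sites $s_j$, let $\mathbf e(\omega)=(e^{i\omega\cdot s_j})_j$. A spectral density $p$ then has covariance matrix $\int p\,\mathbf e\mathbf e^*$. Every $C\in\mathcal C(\Omega)$ has a continuous, integrable spectral density $f\ge0$.

For a positive semidefinite trace-class operator $X$, put $\Delta(X)=\log\det(I+X)$. This functional is monotone, concave and subadditive. It does not increase under compression to a subspace, and $\Delta(JJ^*)=\Delta(J^*J)$.

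### S1.1 Proof of Theorem 1

We begin with a lemma that combines the trace inequality of Berezin (1972) with a leverage bound like the one in Bevilacqua et al. (2025, proof of Lemma 2). Let $\chi\in C_c^\infty(\mathbb R^d)$ satisfy $0\le\chi\le1$ and $\chi=1$ on $D$.

**Lemma 1.** *Let $S\subset D$ be finite, let $p>0$ be a spectral density, and put $M=\int p\,\mathbf e\mathbf e^*$.*

*(a) If $\int|\hat u|^2/p<\infty$, then $\mathbf u=(u(s_j))_j$ satisfies $\mathbf u^*M^{-1}\mathbf u\le\int|\hat u|^2/p$.*

*(b) For $g\ge0$ with $gp$ integrable, put $R_p[g]=M^{-1/2}\big(\int gp\,\mathbf e\mathbf e^*\big)M^{-1/2}$. If $\psi\ge0$ is convex on an interval containing the values of $g$, then*
$$\operatorname{tr}\psi(R_p[g])\le c_p\int\psi(g(\omega))\,d\omega,\qquad c_p=\sup_\omega\int|\hat\chi(\xi)|^2\frac{p(\omega)}{p(\omega+\xi)}\,d\xi.$$

*Proof.* For any vector $\mathbf c$, Cauchy–Schwarz gives
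$$|\mathbf c^*\mathbf u|^2=\Big|\int\hat u\,\mathbf c^*\mathbf e\Big|^2\le\mathbf c^*M\mathbf c\int|\hat u|^2/p.$$
Taking $\mathbf c=M^{-1}\mathbf u$ proves (a).

If $\mathbf c$ is a unit eigenvector of $R_p[g]$, then $p\,|\mathbf c^*M^{-1/2}\mathbf e|^2$ is a probability density under which the mean of $g$ is the eigenvalue. Jensen's inequality, summed over an orthonormal eigenbasis, gives
$$\operatorname{tr}\psi(R_p[g])\le\int\psi(g)\,p\;\mathbf e^*M^{-1}\mathbf e.$$
Part (a) with $u(x)=\chi(x)e^{i\omega\cdot x}$ shows that $p\,\mathbf e^*M^{-1}\mathbf e\le c_p$. ∎

*Proof of Theorem 1.* Put $f(\omega)=\theta a^{2\delta}\Psi(a^2|\omega|^2)$ and $\psi(x)=x-1-\log x$. Then $\sigma_a^2A_a=(2\pi)^df(0)$, and for finite $S$,
$$2\mathrm{KL}_S=\operatorname{tr}\psi(R_f[f_0/f]).$$

By positivity and (2.1), the function $z\mapsto\log\{(1+|z|^2)^{\delta}\Psi(|z|^2)\}$ is continuous and vanishes at infinity. Hence $\sup_\omega f(\omega)/f(\omega+\xi)$ tends to $1$ as $a\to0$ for each $\xi$, and is $O((1+|\xi|)^{2\delta})$. Dominated convergence and Plancherel's identity give $\limsup c_f\le(2\pi)^{-d}\int\chi^2$.

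For $|\omega|>1/a$ we have $f\asymp f_0$ and $f_0/f=1+O((a|\omega|)^{-s})$, where $s=\min(2,\mu-1)>d/2$. This region contributes $O(a^{-d})$ to $\int\psi(f_0/f)$. For $|\omega|\le1/a$ we have $f\asymp f(0)$ and $f_0/f\gtrsim1$, so $\psi(f_0/f)\le f_0/f+O(1)$. Since $f(\omega)/f(0)\to1$ pointwise and $a^{-d}f(0)\to0$, dominated convergence yields
$$\int\psi(f_0/f)\le\{1+o(1)\}\,\sigma^2/f(0).$$
The upper bound follows from Lemma 1(b), because $\int\chi^2$ can be taken arbitrarily close to $|D|$.

For the lower bound, let $\lambda_j$ and $\phi_j$ be the positive eigenvalues and orthonormal eigenfunctions of $C_0$ on $L^2(D)$, so that $\sum_j\lambda_j=\sigma^2|D|$. Fix $k$. The vector $(\int_DZ\phi_j)_{j\le k}$ has true covariance $\operatorname{diag}(\lambda_j)$. Under the working model its covariance is at most $\sigma_a^2A_aI$, by Young's inequality and $\mathcal H\ge0$. The data-processing inequality gives, for small $a$,
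$$2\mathrm{KL}_D\ge\sum_{j\le k}\psi\Big(\frac{\lambda_j}{\sigma_a^2A_a}\Big)\sim\frac{\sum_{j\le k}\lambda_j}{\sigma_a^2A_a}.$$
Letting $k\to\infty$ completes the proof. ∎

### S1.2 Proof of Proposition 1

The function (3.1) is radial and nonnegative. It is bounded and integrable by (2.1), since $2\delta_\kappa>d$. For complex $t$, the power series and (2.2) give $|\Psi(t)|\le\Psi(-|t|)\lesssim e^{|t|^{1/2}}$. Thus $\Psi(a^2\sum_j\omega_j^2-b^2)$ is entire on $\mathbb C^d$ and bounded by a constant times $e^{b+a|\omega|}$. By the Paley–Wiener theorem, its inverse Fourier transform vanishes outside $B_a$. ∎

### S1.3 Proof of Theorem 2

The supremum of $|G|$ is attained, by the Riemann–Lebesgue lemma. After multiplying $g$ by a complex exponential, we may assume that $\sup|G|=|G(0)|=e^B$. We may also assume $B>0$, since otherwise there is nothing to prove.

Put $U=-\Omega$. By convexity, $kU+U=(k+1)U$. The values of $g*p$ on $kU$ therefore depend only on the values of $p$ on $(k+1)U$. Consider the Hilbert–Schmidt operator
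$$T_k:L^2((k+1)U)\to L^2(kU),\qquad T_kp=(g*p)|_{kU},$$
and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $T_kT_k^*$.

**Step 1: polynomials.** Consider the $N$ monomials $x^{\mathbf j}$ of total degree $|\mathbf j|\le kB$. Let $V(t)$ be their Gram determinant in $L^2(tU)$. A change of scale gives
$$V(t)=t^{\sum_{\mathbf j}(2|\mathbf j|+d)}\,V(1),\qquad V(1)>0.$$
Now $g*x^{\mathbf j}$ equals $G(0)x^{\mathbf j}$ plus terms of lower degree. The functions $T_kx^{\mathbf j}$ therefore have Gram determinant $e^{2BN}V(k)$.

An operator multiplies an $N$-dimensional Gram determinant by at most the product of its $N$ largest squared singular values. Hence
$$e^{2BN}V(k)\le\lambda_1\cdots\lambda_N\,V(k+1).$$
Take logarithms and use $\log(1+1/k)\le1/k$. As $k\to\infty$,
$$\frac1{k^d}\sum_i\log^+\lambda_i\ \ge\ \frac1{k^d}\sum_{|\mathbf j|\le kB}\Big(2B-\frac{2|\mathbf j|+d}k\Big)\ \longrightarrow\ 2\int_{[0,\infty)^d}\Big(B-\sum_ix_i\Big)_+dx=\frac{2B^{d+1}}{(d+1)!}. \tag{S1.1}$$

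**Step 2: the Szegő limit.** We recall the moment argument of Kac, Murdock and Szegő (1953). The operator $T_kT_k^*$ on $L^2(kU)$ has kernel $g_2(x-x')$, where $g_2(x)=\int g(x+y)\overline{g(y)}\,dy$ is continuous and compactly supported.

Fix an integer $l\ge1$. The kernel of $(T_kT_k^*)^l$ is bounded uniformly in $k$. On the diagonal it equals
$$g_2^{*l}(0)=(2\pi)^{-d}\int|G|^{2l},$$
except possibly within a bounded distance of the boundary of $kU$. Hence
$$k^{-d}\sum_i\lambda_i^l\to\frac{|\Omega|}{(2\pi)^d}\int|G|^{2l}.$$
All $\lambda_i$ lie in $[0,e^{2B}]$. Approximate the continuous function $x^{-1}\log^+x$ uniformly by polynomials on this interval, and control the error by the case $l=1$. It follows that the left side of (S1.1) converges to $|\Omega|(2\pi)^{-d}\int\log^+|G|^2$. This proves (4.1).

**Step 3: sharpness.** By affine invariance, we may take $\Omega=B_1$. The duplication formula gives
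$$\frac{v_d}{(2\pi)^d}\int(1-|z|^2)_+^{1/2}\,dz=\frac{v_dv_{d+1}}{2(2\pi)^d}=\frac1{(d+1)!}. \tag{S1.2}$$
Take $G(\omega)=c\,\Psi(|\omega|^2-b^2)$, which is admissible by Proposition 1. By (2.1) and (2.2), we can choose $c>0$, independent of $b$, so that $\log^+G\le(b^2-|\omega|^2)_+^{1/2}$. The left side of (4.1) is then at most $b^{d+1}/(d+1)!$, while $\log G(0)\sim b$ as $b\to\infty$. ∎

### S1.4 Proof of Theorem 3

The next lemma transfers logarithmic integrals to irregular designs. Its sampling estimate follows the Taylor-series argument of Duffin and Schaeffer (1952).

**Lemma 2.** *Let $s_1,\dots,s_N$ lie in distinct cells of a cubic grid of side $\ell$. Let $W$ be a measurable subset of a ball of radius $T$, and put $q=e^{-2d\ell T}(\ell/2\pi)^d$. Then every integrable $p\ge0$ satisfies*
$$\Delta\Big(q\int p\,\mathbf e\mathbf e^*\Big)\ge qN\int_W\log(1+p).$$

*Proof.* A translation in frequency conjugates the matrices by a diagonal unitary matrix, so we may assume $W\subset B_T$. Let $\hat u\in L^2(W)$. For $x$ in the cell of $s_i$, Taylor's series gives
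$$|u(s_i)|\le\sum_{\mathbf j}\ell^{|\mathbf j|}\,|\partial^{\mathbf j}u(x)|/\mathbf j!.$$
Take $L^2$ norms over the union of the cells and use $\|\partial^{\mathbf j}u\|_2\le T^{|\mathbf j|}\|u\|_2$. We obtain
$$\ell^d\sum_i|u(s_i)|^2\le e^{2d\ell T}\|u\|_2^2=e^{2d\ell T}(2\pi)^d\|\hat u\|_2^2.$$
By duality, $q\int_W\mathbf e\mathbf e^*\preceq I$.

Let $\mathbf c$ be a unit eigenvector of $q\int_Wp\,\mathbf e\mathbf e^*$, with eigenvalue $\lambda$. The measure $q|\mathbf c^*\mathbf e|^2d\omega$ on $W$ has mass at most one. Since $\log(1+x)$ is concave and vanishes at zero,
$$\log(1+\lambda)\ge q\int_W\log(1+p)\,|\mathbf c^*\mathbf e|^2.$$
Sum over an orthonormal eigenbasis, and use $|\mathbf e|^2=N$ and the monotonicity of $\Delta$. ∎

*Proof of Theorem 3.* Fix $\varepsilon\in(0,1)$ and put $\ell=3h+r/L^2$. Then $\ell L/r\to0$. Also $\ell\to0$, because $v_dr^d\le v$.

Every cell of the $\ell$-grid that lies in $D$ contains a site. Keep one site in each such cell and discard the others, which can only lower the divergence. The number $N$ of remaining sites satisfies $N\ell^d\to|D|$. Let $C\in\mathcal C(\Omega)$ have spectral density $f$, and write $\mathrm{KL}$ for its divergence on these sites. We may assume that $\mathrm{KL}\le\mathcal E(v)$.

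**Step 1: the variance cannot be small.** Eventually $\sqrt d\,\ell\le r$. The cells of the sites in $s_i+\Omega$ then lie in $s_i+2\Omega$, so each row of $K$ has at most $2^dv/\ell^d$ nonzero entries. Therefore $\mathbf 1^\top K\mathbf 1\lesssim N^2v\,C(0)$.

On the other hand, $\mathbf 1^\top\Sigma\mathbf 1\gtrsim N^2$, because $C_0$ is positive and continuous. The least eigenvalue of $R$ is thus $O(v\,C(0))$. Since $\varphi(\lambda)\ge1/(2\lambda)-1$ and $\mathrm{KL}\lesssim L^{d+1}/v$, we conclude that
$$C(0)\gtrsim L^{-d-1}. \tag{S1.3}$$

**Step 2: localization in frequency.** The density $f$ may be spread over frequencies that the design cannot resolve. We therefore write it as a mixture of localized densities.

By John's theorem there is a positive definite matrix $P$ with $PB_1\subset\Omega\subset\sqrt d\,PB_1$. In particular, $\det P\gtrsim v$ and $P\succeq(r/\sqrt d)I$. Set
$$t=\frac{e^L}{vL^{d+1}},\qquad b_0=4\log t\asymp L,\qquad W=\{\omega:\varepsilon|P\omega|\le2b_0\}.$$
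Then $|W|\lesssim L^d/v$. Moreover, $W\subset B_T$ with $T\asymp L/r$, so that $\ell T\to0$.

Let $w>0$ be the probability density proportional to $\Psi_{0,2}(\varepsilon^2|P\omega|^2-b_0^2)$. By Proposition 1, its inverse Fourier transform is supported in $\varepsilon PB_1\subset\varepsilon\Omega$. By (2.1) and (2.2), eventually
$$\int_{W^c}w\le e^{-b_0/2}=t^{-2}.$$
Define probability densities
$$\varpi(\xi)=\int\frac{f(\omega)}{C(0)}\,w(\omega-\xi)\,d\omega,\qquad p_\xi(\omega)=\frac{f(\omega)\,w(\omega-\xi)}{C(0)\,\varpi(\xi)}.$$
Then $f/C(0)=\int p_\xi\,\varpi(\xi)\,d\xi$.

Call $\xi$ *good* if $p_\xi$ gives mass at most $1/t$ to the complement of $\xi+W$. The $\varpi$-average of this mass is $\int_{W^c}w$. By Markov's inequality, the good $\xi$ have $\varpi$-probability at least $1-1/t$.

For good $\xi$ we have $\sup p_\xi\ge1/(2|W|)$, and hence $\log\sup(tp_\xi)\ge L-O(\log L)$. The function $tp_\xi$ is the Fourier transform of a continuous function supported in $(1+\varepsilon)\Omega$. The integral of $\log^+(tp_\xi)$ outside $\xi+W$ is at most $1$. Theorem 2 therefore gives, uniformly over good $\xi$,
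$$\frac1{(2\pi)^d}\int_{\xi+W}\log(1+tp_\xi)\ge\frac{\{1-o(1)\}L^{d+1}}{(1+\varepsilon)^d\,v\,(d+1)!}.$$

Let $q$ be as in Lemma 2, so that $qN\to|D|/(2\pi)^d$. Concavity of $\Delta$ and Lemma 2 yield
$$\Delta\Big(\frac{tq}{C(0)}K\Big)\ge\int\Delta\Big(q\int tp_\xi\,\mathbf e\mathbf e^*\Big)\varpi(\xi)\,d\xi\ge\frac{2-o(1)}{(1+\varepsilon)^d}\,\mathcal E(v). \tag{S1.4}$$

**Step 3: comparison with the divergence.** Let $R_+$ be obtained from $R$ by replacing each eigenvalue $\lambda$ with $\max(\lambda/3,1)$. Then $R\preceq3R_+$ and $R_+\succeq I$. Since $\log^+(\lambda/3)\le\varphi(\lambda)$, we also have $\log\det R_+\le2\mathrm{KL}$. For any $y>0$,
$$\det(I+yK)\le\det(I+3y\Sigma^{1/2}R_+\Sigma^{1/2})=\det R_+\,\det(R_+^{-1}+3y\Sigma).$$
Consequently,
$$\Delta(yK)\le2\mathrm{KL}+\Delta(3y\Sigma). \tag{S1.5}$$
We take $y=tq/C(0)$. By (S1.3), $yN\lesssim e^L/v$.

**Step 4: the Matérn term is negligible.** Put $\rho=v^{1/d}$ and $k=\lceil\nu\rceil$. Consider the functions that are polynomials of degree at most $k$ on each cell of a grid of side $\rho$. Let $\Pi$ be the orthogonal projection of $\mathbb C^N$ onto their vectors of values at the sites. Its rank is $O(1/v)$.

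Taylor's formula gives $|(I-\Pi)\mathbf e(\omega)|^2\lesssim N\min(1,\rho|\omega|)^{2k+2}$. Integrating against $f_0\le\theta|\omega|^{-2\delta}$, we find
$$\operatorname{tr}\{(I-\Pi)\Sigma\}\lesssim N\rho^{2\nu}=Ne^{-L}.$$
Thus, apart from the $O(1/v)$ largest, the eigenvalues of $\Sigma$ sum to $O(Ne^{-L})$. Each eigenvalue is at most $N\sigma^2$. Hence
$$\Delta(3y\Sigma)\lesssim v^{-1}\log(1+3\sigma^2yN)+yNe^{-L}\lesssim L/v=o(\mathcal E(v)).$$

Together with (S1.4) and (S1.5), this gives $\mathrm{KL}\ge\{(1+\varepsilon)^{-d}-o(1)\}\mathcal E(v)$, uniformly in $C$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

### S1.5 Proof of Theorem 4

By Theorem 3, only the upper bound is needed. All three cases follow from one criterion.

**Lemma 3.** *Let $a\to0$, $b\sim2\nu\log(1/a)$ and $\Lambda=b/a$. Suppose that $C_a\in\mathcal C(B_a)$ has a spectral density $f$ satisfying, uniformly in $\omega$:*

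*(A) $f(\omega)\le a^{2\delta}\exp\{(b^2-a^2|\omega|^2)_+^{1/2}+o(b)\}$ for $|\omega|\le2\Lambda$;*

*(B) $f\gtrsim\Lambda^{-d}$ for $|\omega|\le1/a$, and $f\gtrsim f_0$ for $|\omega|>1/a$;*

*(C) $|f/f_0-1|\lesssim(\Lambda/|\omega|)^s$ for $|\omega|>2\Lambda$, with a fixed $s>d/2$.*

*Then $\mathrm{KL}_D(C_a)\le\{1+o(1)\}\,\mathcal E(|B_a|)$.*

*Proof.* Note that $\mathcal E(|B_a|)\asymp b\Lambda^d$, so terms of order $\Lambda^d$ are negligible.

Fix $\varepsilon>0$. Choose a finite union $D'$ of grid cubes of a fixed side $\ell$ that contains a neighborhood of $\overline D$ and has $|D'|\le(1+\varepsilon)|D|$. Take the cutoff $\chi$ to be supported in $D'$. Let $S\subset D$ be any finite set. We use Lemma 1 with $p=f_0$, for which $c_p<\infty$. Write $g=f/f_0$, so that $R=R_{f_0}[g]$.

**Step 1: eigenvalues below one.** Split $\varphi=\varphi_-+\varphi_+$, where $\varphi_-(\lambda)=\varphi(\min(\lambda,1))$ and $\varphi_+(\lambda)=\varphi(\max(\lambda,1))$. The function $\varphi_-$ is convex, and is bounded by both $1/\lambda$ and $(1-\lambda)^2/\lambda$. Lemma 1(b), (B) and (C) give
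$$\operatorname{tr}\varphi_-(R)\lesssim\int_{B_{2\Lambda}}\frac{f_0}f+\int_{B_{2\Lambda}^c}(g-1)^2\lesssim\Lambda^d.$$

**Step 2: eigenvalues above one.** We have $R\preceq I+X+Y$, where
$$X=R_{f_0}[g\,1_{B_{2\Lambda}}],\qquad Y=R_{f_0}[(g-1)_+1_{B_{2\Lambda}^c}].$$
The function $\varphi_+$ is nondecreasing, and for $x\ge0$,
$$\varphi_+(1+x)=\log(1+x)-\frac x{1+x}\le\frac{x^2}2.$$
Subadditivity of $\Delta$ and monotonicity of $x/(1+x)$ now give
$$\operatorname{tr}\varphi_+(R)\le\Delta(X)+\Delta(Y)-\operatorname{tr}\{Y(I+Y)^{-1}\}\le\Delta(X)+\tfrac12\operatorname{tr}Y^2.$$
By Lemma 1(b) and (C), $\operatorname{tr}Y^2\lesssim\Lambda^d$. Hence
$$2\mathrm{KL}_S(C_a)\le\Delta(X)+O(\Lambda^d). \tag{S1.6}$$

**Step 3: removing the design.** For $w\in L^2(B_{2\Lambda})$, define $u$ by $\hat u=w\sqrt f$ and put $Jw=\Sigma^{-1/2}\mathbf u$. Then $X=JJ^*$. Apply Lemma 1(a) to $\chi u$ and split the integral at $|\xi|=4\Lambda$:
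$$|Jw|^2\le c\Lambda^{2\delta}\int_{D'}|u|^2+\int_{|\xi|>4\Lambda}\frac{|\hat\chi*\hat u(\xi)|^2}{f_0(\xi)}\,d\xi. \tag{S1.7}$$
As a quadratic form in $w$, the last term has trace
$$\int_{|\omega|\le2\Lambda}f(\omega)\int_{|\xi|>4\Lambda}\frac{|\hat\chi(\xi-\omega)|^2}{f_0(\xi)}\,d\xi\,d\omega=o(1).$$
Indeed, $f\le1$ on $B_{2\Lambda}$ for small $a$ by (A), and $\hat\chi$ decays faster than any power.

Let $Q$ be one of the cubes of $D'$. The form $\int_Q|u|^2$ has the same nonzero eigenvalues as the operator on $L^2(Q)$ with kernel $\int_{B_{2\Lambda}}f(\omega)e^{i\omega\cdot(x-x')}d\omega$. That operator is dominated by the one with kernel $C_a(x-x')$.

Since $C_a$ vanishes outside $B_a$, the latter operator is a compression of convolution by the periodization of $C_a$ on the torus of side $\ell+a$. This convolution has eigenvalues $(2\pi)^df(\omega_{\mathbf k})$, where $\omega_{\mathbf k}=2\pi\mathbf k/(\ell+a)$ and $\mathbf k\in\mathbb Z^d$. Subadditivity in (S1.7) therefore yields
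$$\Delta(X)\le\frac{|D'|}{\ell^d}\sum_{\mathbf k\in\mathbb Z^d}\log\{1+c'\Lambda^{2\delta}f(\omega_{\mathbf k})\}+o(1).$$

**Step 4: the constant.** By (C) and $2\delta>d$, the terms with $|\omega_{\mathbf k}|>2\Lambda$ sum to $O(\Lambda^d)$. By (A), each of the other $O(\Lambda^d)$ terms is at most
$$b\,(1-|\omega_{\mathbf k}|^2/\Lambda^2)_+^{1/2}+o(b).$$
These bounds form a Riemann sum. Using (S1.2),
$$\Delta(X)\le\frac{|D'|\,b\Lambda^d}{(2\pi)^d}\Big\{\int(1-|z|^2)_+^{1/2}dz+o(1)\Big\}=\{1+o(1)\}\frac{|D'|}{|B_a|}\,\frac{b^{d+1}}{(d+1)!}.$$
All the estimates are uniform in $S$, and $b\sim L$ when $v=|B_a|$. Insert the last bound in (S1.6), take the supremum over $S$, and let $\varepsilon\to0$. ∎

*Proof of Theorem 4.* Put $F(\omega)=a^{2\delta}\Psi_{\kappa,\mu}(a^2|\omega|^2-b^2)$, with $b$ as in (5.1). Then $F(0)=a^d$. For small $a$, (2.1) and (2.2) give
$$\begin{aligned}
&F\le a^d\ \text{ and }\ F\lesssim a^{2\delta}\exp\{(b^2-a^2|\omega|^2)_+^{1/2}\}&&\text{for all }\omega,\\
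&F\asymp a^d&&\text{for }|\omega|\le2/a,\\
&F\ge a^{2\delta}e^{b/2}&&\text{for }|\omega|\le2\Lambda/3,\\
&F\lesssim a^{2\delta}(a|\omega|)^{-2\delta_\kappa}&&\text{for }|\omega|\ge3\Lambda/2.
\end{aligned} \tag{S1.8}$$
If $\mu>1$, strict positivity of $\Psi$ also gives
$$F\gtrsim a^{2\delta}(1+a|\omega|)^{-2\delta_\kappa}\qquad\text{for all }\omega. \tag{S1.9}$$

**Case 1.** Here $f=\theta F$ and $\delta_\kappa=\delta$. Conditions (A) and (B) follow from (S1.8) and (S1.9). For $|\omega|>2\Lambda$, (2.1) gives
$$f/f_0=1+O(\Lambda^2/|\omega|^2)+O((a|\omega|)^{1-\mu}).$$
This is (C) with $s=\min(2,\mu-1)>d/2$.

**Case 2.** Here $\delta_\kappa=\delta+1$ and $f=f_0*\tau$, where $\tau=F/\int F$. From (S1.8),
$$1\lesssim\int F\lesssim b^d,\qquad\int_{B_{3\Lambda/2}}\tau\to1,\qquad\int|\xi|^2\tau(\xi)\,d\xi\lesssim\Lambda^2.$$

For (A), split the convolution at $|\xi-\omega|=1/a$ to get
$$f(\omega)\le\sigma^2\sup_{|\xi-\omega|\le1/a}\tau(\xi)+\theta a^{2\delta}.$$
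If $|\omega|\le2\Lambda$, every $\xi$ in the supremum has $a^2|\xi|^2\ge a^2|\omega|^2-4b$. The exponent in (S1.8) thus increases by at most $2\sqrt b=o(b)$.

For (B), note that $f(\omega)\gtrsim\inf_{|\xi-\omega|\le1}\tau(\xi)$. By (S1.8), this is $\gtrsim\Lambda^{-d}$ for $|\omega|\le1/a$, and $\gtrsim a^{2\delta}\gtrsim f_0(\omega)$ for $1/a<|\omega|\le\Lambda/2$. For $|\omega|>\Lambda/2$, the mass of $\tau$ on $B_{3\Lambda/2}$ gives $f(\omega)\gtrsim(\Lambda+|\omega|)^{-2\delta}\gtrsim f_0(\omega)$.

For (C), let $|\omega|>2\Lambda$. On the ball $|\xi|\le3|\omega|/4$,
$$f_0(\omega-\xi)=f_0(\omega)-\xi\cdot\nabla f_0(\omega)+O\big(f_0(\omega)|\xi|^2/|\omega|^2\big),$$
and the linear term integrates to zero against $\tau$. By Chebyshev's inequality, the complement of this ball has $\tau$-mass $O(\Lambda^2/|\omega|^2)$. Its contribution to $f(\omega)$ is at most
$$\sigma^2\sup_{|\xi|>3|\omega|/4}\tau(\xi)\lesssim f_0(\omega)(a|\omega|)^{-2}.$$
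Thus (C) holds with $s=2>d/2$.

**Case 3.** Take $\mu=2$ and $\kappa=\nu-\frac12+d$, so that $\delta_\kappa=\delta+d$. Let $\eta$ be smooth, radial and supported in $B_1$, with $0\le\eta\le1$ and $\eta=1$ on $B_{1/2}$. Put
$$p(\xi)=a^{-2\delta}f_0(\xi/a)\{1-\eta(\xi)\}.$$
Then $|\partial^{\mathbf j}p(\xi)|\le c_{\mathbf j}(1+|\xi|)^{-2\delta-|\mathbf j|}$, uniformly in $a\le1$.

The Schwartz function $\hat\eta$ has integral one, and all its higher moments vanish. Taylor's formula therefore gives $p*\hat\eta-p=O((1+|\xi|)^{-k})$ for every $k$. Define
$$f(\omega)=a^{2\delta}(p*\hat\eta)(a\omega)+c_1F(\omega). \tag{S1.10}$$
Both terms are radial Fourier transforms of continuous functions supported in $B_a$. By (S1.9), for a large enough constant $c_1$ independent of $a$,
$$F(\omega)\le f(\omega)-f_0(\omega)\{1-\eta(a\omega)\}\le2c_1F(\omega).$$
Hence $f>0$, and $f$ defines an isotropic member of $\mathcal C(B_a)$.

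The function $f_0(\omega)\{1-\eta(a\omega)\}$ is $O(a^{2\delta})$ everywhere and equals $f_0$ for $|\omega|>1/a$. Conditions (A), (B) and (C), with $s=2d$, now follow from (S1.8). ∎

### S1.6 Proof of Theorem 5

Part 1 follows from Theorem 3 with $S=D$ and case 3 of Theorem 4.

In part 2 we have $v=|D|m/n\to0$ and $L\sim(2\nu/d)\log(n/m)$. Also $hL/a\lesssim m^{-1/d}\log n\to0$, so Theorem 3 gives the lower bound. The upper bound follows from Theorem 4 and $\mathrm{KL}_{S_n}\le\mathrm{KL}_D$. Dividing $\mathcal E(v)$ by $n$ gives (5.2).

For part 3, first take $m=c(\log n)^{d+1}$ with $c>0$ fixed. By part 2, the left side of (5.2) tends to
$$\frac{(2\nu/d)^{d+1}}{2c\,(d+1)!}.$$
The infimum is nonincreasing in $a$. If $m/(\log n)^{d+1}\to\infty$, comparison with arbitrarily large $c$ shows that the limit is zero. Otherwise $m\le c(\log n)^{d+1}$ along a subsequence, for some $c$, and the loss per observation is bounded away from zero along it. ∎
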